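# STRICT IMPROVEMENT via the SECOND LIFTING for MAX-CUT: a COUNTEREXAMPLE and a SHORT PROOF of a CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, second lifting, Gram vectors.

### Abstract

Let $\mu^*$ be the optimal value of a Max-Cut problem on $n$ nodes, $\nu^*$ the standard semidefinite bound, and $\nu_2^*$ the second-lifting bound of Anjos and Wolkowicz. The main theorem of their report CORR 99-55 asserts that $\nu_2^*\le\nu^*$, and that $\nu_2^*=\nu^*$ implies $\nu_2^*=\mu^*$. The theorem cannot be proved at full strength, because the implication is false for every $n\ge5$. For example, $K_5$ has $\mu^*=6$ and $\nu_2^*=\nu^*=25/4$.

We derive the inequality from one sum-of-squares identity. The same identity gives the implication in each of three cases: the standard relaxation has a unique optimal solution, which is true for almost all weights; all its optimal solutions have rank at most 3; or $n\le4$. The constants 3 and 4 are best possible.

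### Contents

1. Introduction
2. Second Lifting - Vector Form
3. Strict Improvement - Counterexamples
4. Strict Improvement - Corrected Theorem
5. Conclusion

## 1 Introduction

The standard semidefinite programming, SDP, relaxation of the Max-Cut problem, MC, replaces a vector of signs by a matrix. Anjos and Wolkowicz [1] lift this matrix once more and obtain a larger SDP. Their main result, [1, Theorem 3.1], states that for every objective

$$\nu_2^*\le\nu^*\qquad\text{and}\qquad \nu_2^*=\nu^*\ \Rightarrow\ \nu_2^*=\mu^*. \tag{1.1}$$

In words, the second lifting would improve the standard bound whenever that bound is not exact.

**The implication in (1.1) is false, so this paper does not prove (1.1) as stated.** We give a counterexample that can be checked by hand (Theorem 3.1). We then prove the inequality in general, and the implication under additional hypotheses (Theorem 4.1).

The approach is to write the lifted variable as a Gram matrix. The inequality and the case of a unique optimal solution then take a few lines each. No duality, adjoint operators or directional derivatives of min-max functions are needed, and no result of [1] is assumed.

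The rest of this section fixes notation and reviews earlier work. Section 2 derives the basic identity. Section 3 gives the counterexamples and locates the faulty step in [1]. Section 4 proves the corrected theorem.

### 1.1 Background

#### 1.1.1 Notation and Preliminaries

Throughout, $n\ge2$. We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $e$ for the all-ones vector, and $t(n)=n(n+1)/2$. The **elliptope** is

$$\mathcal E_n=\{X\in\mathcal S^n: X\succeq0,\ \operatorname{diag}(X)=e\}.$$

A **cut matrix** is a matrix $xx^T$ with $x\in\{\pm1\}^n$.

Every $X\in\mathcal E_n$ has the form $X_{ij}=\langle v_i,v_j\rangle$, for unit vectors $v_i$ spanning a space of dimension $\operatorname{rank}X$. If all entries of $X$ are $\pm1$, then $v_i=X_{i1}v_1$ for all $i$, and so $X$ is a cut matrix.

We use one outside result, and only for the statement about almost all weights. A finite convex function on $\mathbb R^m$ is differentiable outside a set of Lebesgue measure zero, and it has exactly one subgradient at each point of differentiability [10, Theorems 25.5 and 25.1].

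#### 1.1.2 Max-Cut Problem

For $Q\in\mathcal S^n$, the problem and its standard relaxation are

$$\text{MC}\qquad \mu^*=\max\{x^TQx: x\in\{\pm1\}^n\},$$

$$\text{MCSDP}\qquad \nu^*=\max\{\operatorname{trace}QX: X\in\mathcal E_n\}.$$

For a graph with edge weights $w_{ij}$ and Laplacian $L$ we take $Q=\frac14L$. Then $\operatorname{trace}QX=\sum_{i<j}w_{ij}(1-X_{ij})/2$ on $\mathcal E_n$.

The failure of (1.1) is implicit in the lower bounds of Laurent [7]; see also Grigoriev [6]. For odd $n\ge5$, these show that the matrix in $\mathcal E_n$ with off-diagonal entries $-1/(n-1)$ is feasible for the degree 4 sum-of-squares relaxation. That relaxation is at least as tight as the one in [1]. The abstract of the later journal paper [2] claims only a strengthening for the relaxation of [1], and, as we recall, its numerical tests include $K_5$. We therefore claim no priority for the failure on $K_5$. Section 3 gives a direct certificate using vectors in the plane.

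The closest positive result is due to Bandeira and Kunisky [4, Theorem 2.17]. They show that an extreme point of $\mathcal E_n$ which is feasible for the degree 4 relaxation is a cut matrix. Lemma 4.1 reaches their conclusion from the weaker constraints of [1]. The mechanism is theirs: the lifted matrix supplies perturbations of $X$ in the sense of Li and Tam [9].

Low rank conditions for exactness appear in [3, 8]. They concern tighter relaxations and bound the rank of the lifted matrix. Lemma 4.2 bounds the rank of its projection instead; we are not aware of an earlier statement of that lemma.

## 2 Second Lifting - Vector Form

Index $Y\in\mathcal S^{t(n)+1}$ by $0$ and by the unordered pairs $ij=ji$, with $i=j$ allowed. In [1], the pair with $i\le j$ has the number $t(j-1)+i$. Define the **projection** $X\in\mathcal S^n$ of $Y$ by $X_{ij}=Y_{0,ij}$. The relaxation [1, (3.10)] is then

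$$\text{MCPSDP3}\qquad
\begin{array}{rll}
\nu_2^*=&\max&\operatorname{trace}QX\\
&\text{s.t.}&\operatorname{diag}(Y)=e,\quad Y_{0,ii}=1\quad\forall i\\
&&\sum_{k=1}^nY_{ik,jk}=nY_{0,ij}\quad\forall i<j\\
&&Y\succeq0.
\end{array}$$

A matrix is positive semidefinite exactly when it is a Gram matrix. So the feasible $Y$ are the Gram matrices of **unit vectors** $u_0$ and $u_{ij}=u_{ji}$ that satisfy

$$u_{ii}=u_0,\qquad \sum_{k=1}^n\langle u_{ik},u_{jk}\rangle=nX_{ij}\quad\forall i,j,\qquad\text{where } X_{ij}=\langle u_0,u_{ij}\rangle. \tag{2.1}$$

(For $i=j$ the sum condition reads $n=n$.) Every cut matrix $xx^T$ is the projection of a feasible $Y$: take the scalars $u_0=1$ and $u_{ij}=x_ix_j$. The feasible set is compact, so the maximum is attained.

The identity in the next proof is the vector form of the congruence in [1, Lemma 3.2]. All our positive results rest on it.

**Lemma 2.1** *Suppose that unit vectors satisfy (2.1). Then $X\in\mathcal E_n$, and for $b\in\mathbb R^n$,*

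$$Xb=0\quad\Rightarrow\quad\sum_ib_iu_{ik}=0\quad\forall k. \tag{2.2}$$

**Proof.** We have $X_{ii}=\langle u_0,u_0\rangle=1$. Multiplying the sum condition in (2.1) by $b_ib_j$ and adding over $i,j$ gives

$$n\,b^TXb=\sum_k\Big\|\sum_ib_iu_{ik}\Big\|^2.$$

Both $X\succeq0$ and (2.2) follow. ■

## 3 Strict Improvement - Counterexamples

### 3.1 Graphs on Five or More Nodes

For $n\ge5$, let $G_n$ be the complete graph on $\{1,\dots,5\}$ together with the edges $\{1,i\}$ for $5<i\le n$. All edges have weight 1. Padding with pendant nodes is a standard device, see e.g. [5, Lemma 2.4].

**Theorem 3.1** *For the graph $G_n$, $n\ge5$,*

$$\mu^*=n+1,\qquad \nu_2^*=\nu^*=n+\tfrac54 .$$

*Moreover, every optimal solution of MCSDP has rank at most 4.*

**Proof.** A maximum cut contains $2\cdot3=6$ edges of $K_5$ and all $n-5$ pendant edges. Hence $\mu^*=n+1$.

If $X$ is the Gram matrix of unit vectors $v_i$, then

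$$\operatorname{trace}QX=\frac{25-\|v_1+\dots+v_5\|^2}{4}+\sum_{i>5}\frac{1-\langle v_1,v_i\rangle}{2}\ \le\ n+\frac54. \tag{3.1}$$

Equality holds exactly when $v_1+\dots+v_5=0$ and $v_i=-v_1$ for $i>5$. These conditions force $\operatorname{rank}X\le4$. By Lemma 2.1, it remains only to find unit vectors satisfying (2.1) whose projection gives equality in (3.1).

*The case $n=5$.* In $\mathbb R^2$, put $u_0=u_{ii}=(1,0)$ and

$$u_{ij}=\begin{cases}\frac14(-1,\ \sqrt{15})&\text{if } i-j\equiv\pm1\pmod5,\\[2pt] \frac14(-1,\,-\sqrt{15})&\text{if } i-j\equiv\pm2\pmod5.\end{cases}$$

The two displayed vectors have length 1 and inner product $-\frac78$. Also, $X_{ij}=-\frac14$ for $i\ne j$.

Fix $i\ne j$. The terms $k=i$ and $k=j$ in (2.1) each equal $-\frac14$. Exactly one of the other three indices has $u_{ik}=u_{jk}$, namely the solution of $2k\equiv i+j\pmod 5$. Therefore

$$\sum_k\langle u_{ik},u_{jk}\rangle=-\tfrac14-\tfrac14+1-\tfrac78-\tfrac78=-\tfrac54=5X_{ij}.$$

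So (2.1) holds. Since $e^TXe=5-\frac{20}4=0$, we have equality in (3.1).

*The case $n>5$.* Concatenate the vectors above over all 120 permutations $\pi$ of $\{1,\dots,5\}$:

$$\bar u_{ij}=\tfrac1{\sqrt{120}}\big(u_{\pi(i)\pi(j)}\big)_\pi,\qquad \bar u_0=\bar u_{11}.$$

These are unit vectors with $\bar u_{ii}=\bar u_0$ and $\langle\bar u_0,\bar u_{ij}\rangle=X_{ij}$. They also satisfy

$$\langle\bar u_{ik},\bar u_{jk}\rangle=X_{ij}\qquad\forall i,j,k\le5.$$

This is immediate when two indices coincide. For distinct indices the left side is $\frac13(1-\frac78-\frac78)=-\frac14$.

Now let $f(i)=i$, $\sigma_i=1$ for $i\le5$, and $f(i)=1$, $\sigma_i=-1$ for $i>5$. Put

$$u'_0=\bar u_0,\qquad u'_{ij}=\sigma_i\sigma_j\,\bar u_{f(i)f(j)}.$$

Then $u'_{ii}=u'_0$, and for all $i,j,k\le n$,

$$\langle u'_{ik},u'_{jk}\rangle=\sigma_i\sigma_jX_{f(i)f(j)}=\langle u'_0,u'_{ij}\rangle.$$

Summing over $k$ gives (2.1). The projection agrees with $X$ on the first five nodes and equals $-1$ on each pendant edge. It therefore gives equality in (3.1). ■

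### 3.2 The Faulty Step

The argument in [1, (3.17)–(3.18)] uses the quantities

$$\phi(S)=\max_{X\in\mathcal E_n}\ \big\{\operatorname{trace}QX+\operatorname{trace}S(X^2-nX)\big\},\qquad \omega^*=\inf_{S\in\mathcal S^n}\phi(S),$$

and asserts that $\nu^*\ge\omega^*\ge\nu_2^*$. In fact $\omega^*=\mu^*$ for every $Q$.

To see this, note first that cut matrices satisfy $X^2=nX$, so $\phi(S)\ge\mu^*$. For $S=\tau I$ with $\tau>0$, the added term is $-\tau p(X)$, where $p(X)=\sum_{i,j}(1-X_{ij}^2)\ge0$. A maximizer $X_\tau$ therefore satisfies

$$\phi(\tau I)\le\operatorname{trace}QX_\tau,\qquad \tau\,p(X_\tau)\le\nu^*-\mu^*.$$

As $\tau\to\infty$, a subsequence of $X_\tau$ converges to a point of $\mathcal E_n$ with $p=0$, that is, to a cut matrix. Hence $\omega^*\le\mu^*$.

Thus the asserted inequality $\omega^*\ge\nu_2^*$ is equivalent to $\nu_2^*=\mu^*$, which is the conclusion to be proved.

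## 4 Strict Improvement - Corrected Theorem

### 4.1 Geometry of the Projection

In this subsection, $X$ is the projection of a feasible $Y$ with Gram vectors $u_0,u_{ij}$. For $z$ in their span, define $U(z)\in\mathcal S^n$ by

$$U(z)_{ij}=\langle z,u_{ij}\rangle.$$

The map $U$ is linear, $U(u_0)=X$, and every diagonal entry of $U(z)$ equals $\langle z,u_0\rangle$.

**Lemma 4.1** *If the projection $X$ is an extreme point of $\mathcal E_n$, then it is a cut matrix.*

**Proof.** Let $z\perp u_0$. The symmetric matrix $U(z)$ has zero diagonal, and by (2.2) it annihilates the null space of $X$. Since $X$ is positive definite on its range, $X\pm\varepsilon U(z)\in\mathcal E_n$ for small $\varepsilon>0$. Extremality gives $U(z)=0$.

As this holds for all $z\perp u_0$, each unit vector $u_{ij}$ equals $\pm u_0$. So all entries of $X$ are $\pm1$, and $X$ is a cut matrix. ■

The next lemma is needed only for the low rank and small order cases.

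**Lemma 4.2** *If the projection $X$ has rank at most 3, then it is a convex combination of cut matrices.*

**Proof.** The set $\mathcal E_2$ is the segment between its two cut matrices, so assume $n\ge3$. Write $X_{ij}=\langle v_i,v_j\rangle$, where the $v_i$ span a space $V$ of dimension at most 3. If $\sum_ib_iv_i=0$, then $Xb=0$. So by (2.2) and symmetry,

$$\beta\Big(\sum_ia_iv_i,\ \sum_jb_jv_j\Big)=\sum_{i,j}a_ib_ju_{ij}$$

is a well-defined symmetric bilinear map on $V$.

*Step 1. If $v_i\ne\pm v_j$ and $v_l=av_i+bv_j$, then $v_l=\pm v_i$ or $v_l=\pm v_j$.*

We have $u_0=\beta(v_l,v_l)=(a^2+b^2)u_0+2ab\,u_{ij}$. If $ab\ne0$, then $u_{ij}=\pm u_0$. This gives $X_{ij}=\pm1$, contrary to $v_i\ne\pm v_j$. So $ab=0$, and the claim follows.

*Step 2. For all $i,j,k$, we have $\langle u_{ik},u_{jk}\rangle=X_{ij}$.*

Define symmetric bilinear forms on $V$ by

$$B_k(p,q)=\langle\beta(p,v_k),\beta(q,v_k)\rangle-\langle p,q\rangle.$$

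Then $B_k(v_i,v_j)=\langle u_{ik},u_{jk}\rangle-X_{ij}$, and $B_l=B_k$ whenever $v_l=\pm v_k$. By (2.1) and the unit lengths,

$$B_k(v_l,v_l)=0,\qquad B_k(v_k,\cdot)=0,\qquad\sum_lB_l=0.$$

Suppose that $\delta:=B_k(v_i,v_j)\ne0$. For $p=av_i+bv_j+cv_k$ we get

$$B_k(p,v_j)=a\delta,\qquad B_k(p,v_i)=b\delta,\qquad B_k(p,p)=2ab\,\delta.$$

By the first two equations, $p=0$ forces $a=b=0$, and then $c=0$. So $v_i,v_j,v_k$ form a basis of $V$. The third equation, with $p=v_l$, places each $v_l$ in the span of $v_i,v_k$ or in the span of $v_j,v_k$.

By Step 1, each $v_l$ is thus $\pm v_i$, $\pm v_j$ or $\pm v_k$. In these three cases $B_l(v_i,v_j)$ equals $0$, $0$ and $\delta$, respectively. The last case occurs for $l=k$. Hence $\sum_lB_l(v_i,v_j)\ne0$, a contradiction.

*Step 3. The decomposition.*

We adapt the usual argument for exactness on three nodes, cf. [3, 8]. Relabel so that $v_1,v_2,v_3$ span $V$, and choose $C\in\mathbb R^{n\times3}$ with $v_i=\sum_{a=1}^3C_{ia}v_a$. For $s\in\{\pm1\}^3$ put

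$$z_s=u_0+s_1s_2u_{12}+s_1s_3u_{13}+s_2s_3u_{23},\qquad\lambda_s=\langle z_s,u_0\rangle.$$

By Step 2,

$$\langle z_s,u_{12}\rangle=X_{12}+s_1s_2+s_1s_3X_{23}+s_2s_3X_{13}=\lambda_ss_1s_2.$$

Likewise $\langle z_s,u_{ab}\rangle=\lambda_ss_as_b$ for all $a,b\le3$. It follows that $\|z_s\|^2=4\lambda_s$, so $\lambda_s\ge0$. Since $u_{ij}=\beta(v_i,v_j)=\sum_{a,b\le3}C_{ia}C_{jb}u_{ab}$, it also follows that

$$U(z_s)=\lambda_s(Cs)(Cs)^T.$$

The diagonal entries of $U(z_s)$ all equal $\lambda_s$. Hence $Cs\in\{\pm1\}^n$ whenever $\lambda_s>0$. Finally, $\sum_sz_s=8u_0$ gives

$$X=\sum_s\frac{\lambda_s}{8}(Cs)(Cs)^T,\qquad\sum_s\frac{\lambda_s}8=1.\qquad ■$$

### 4.2 Comparison of the Bounds

**Theorem 4.1** *Let $Q\in\mathcal S^n$.*

1. *The optimal values satisfy $\mu^*\le\nu_2^*\le\nu^*$.*
2. *The implication $\nu_2^*=\nu^*\Rightarrow\nu_2^*=\mu^*$ holds under any one of the following conditions:*
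   - *(a) MCSDP has a unique optimal solution;*
   - *(b) every optimal solution of MCSDP has rank at most 3;*
   - *(c) $n\le4$.*
3. *For each $n$, condition (a) holds whenever $(Q_{ij})_{i<j}$ lies outside a fixed set of Lebesgue measure zero. In particular, it holds for almost all edge weights on $K_n$.*
4. *Part 2 becomes false if 3 is replaced by 4 in (b), or 4 by 5 in (c).*

**Proof.**

1. Every cut matrix is the projection of a feasible $Y$, and every such projection lies in $\mathcal E_n$ by Lemma 2.1.

2. Suppose that $\nu_2^*=\nu^*$, and let $X$ be the projection of an optimal $Y$. Then $X$ is optimal for MCSDP.

   Under (a), $X$ is the unique maximizer of a linear function on $\mathcal E_n$, so it is an extreme point. By Lemma 4.1 it is a cut matrix. Under (b), it is a convex combination of cut matrices by Lemma 4.2. In both cases $\nu_2^*=\operatorname{trace}QX\le\mu^*$.

   Under (c), Lemma 4.2 applies unless $X\succ0$. If $X\succ0$, each symmetric pair of off-diagonal entries can be moved slightly in both directions within $\mathcal E_n$. Optimality then forces $Q$ to be diagonal, and all three values equal $\operatorname{trace}Q$.

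3. Put $q=(Q_{ij})_{i<j}$. The optimal solutions of MCSDP are the maximizers in
$$h(q)=\max_{X\in\mathcal E_n}\sum_{i<j}q_{ij}X_{ij}.$$
The function $h$ is finite and convex. Each maximizer $X$ gives a subgradient $(X_{ij})_{i<j}$ of $h$ at $q$, and this subgradient determines $X$. By the result quoted in Section 1.1.1, the maximizer is unique for almost every $q$.

4. This follows from Theorem 3.1 with $n=5$. ■

Lemma 4.2 also shows that the projection of an optimal $Y$ has rank at least 4 whenever $\nu_2^*>\mu^*$. The numerical ranks 2 and 3 listed beside a positive gap in [1, Tables 1 and 2] therefore cannot be exact ranks.

## 5 Conclusion

The inequality in [1, Theorem 3.1] follows from one sum-of-squares identity. The strict improvement asserted there holds for all objectives exactly when $n\le4$. For larger $n$, the second lifting still improves every inexact standard bound whose optimal solution is unique, or whose optimal solutions all have rank at most 3. The exceptional weights form a set of measure zero, but for every $n\ge5$ they include a connected unweighted graph. We have not classified all the exceptions.

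## References

[1] M.F. ANJOS and H. WOLKOWICZ. A strengthened SDP relaxation via a second lifting for the Max-Cut problem. Research Report CORR 99-55, University of Waterloo, 1999.

[2] M.F. ANJOS and H. WOLKOWICZ. Strengthened semidefinite relaxations via a second lifting for the Max-Cut problem. *Discrete Appl. Math.*, 119:79–106, 2002.

[3] M.F. ANJOS and H. WOLKOWICZ. Geometry of semidefinite Max-Cut relaxations via ranks. Research Report CORR 2001-39, University of Waterloo, 2001.

[4] A.S. BANDEIRA and D. KUNISKY. A Gramian description of the degree 4 generalized elliptope. arXiv:1812.11583, 2018.

[5] A. BHARDWAJ and V. NARAYANAN. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324, 2026.

[6] D. GRIGORIEV. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10:139–154, 2001.

[7] M. LAURENT. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.*, 28(4):871–883, 2003.

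[8] M. LAURENT. Semidefinite relaxations for Max-Cut. In M. Grötschel, editor, *The Sharpest Cut*. SIAM, Philadelphia, 2004.

[9] C.-K. LI and B.-S. TAM. A note on extreme correlation matrices. *SIAM J. Matrix Anal. Appl.*, 15(3):903–908, 1994.

[10] R.T. ROCKAFELLAR. *Convex Analysis.* Princeton University Press, Princeton, 1970.
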